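\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Approximate Euclidean lengths and distances\\ beyond the singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Johnson-Lindenstrauss (JL) lemma, $l$ matrix-vector products estimate the squared lengths of the $n$ rows of a matrix with relative error $O(\sqrt{\log n/l})$. Sobczyk and Luisier proposed to first remove an approximate dominant singular subspace of dimension $k$. Their error bound for a row is proportional to its length times its distance from the dominant subspace. We give an algorithm whose error is proportional to the \emph{squared} distance from the \emph{best} $k$-dimensional subspace. This holds in any prescribed monotone norm of the error vector, including the largest absolute error, and also for the largest relative error. For constant failure probability the algorithm makes $O(k+l+\log n\,(\log\log n)^7)$ queries. On some matrices it reaches relative error $\epsilon$ with $O(\log(1/\epsilon))$ queries, where removing even the exact dominant subspace needs $\Omega(\epsilon^{-2})$. A lower bound for all adaptive algorithms shows that the largest error is optimal, up to constant factors in the error and in the number of queries, for every decay profile of the Kolmogorov widths of the rows. We also show that the earlier bound cannot hold for every single row as stated, prove a stronger bound for most rows, and extend the results to pairwise distances.
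\end{abstract}

\section{Introduction}
A map $f$ is an $\epsilon$-isometry of a finite set in $\R^d$ if it changes every squared distance in the set by a factor between $1-\epsilon$ and $1+\epsilon$. Johnson and Lindenstrauss \cite{JL} showed that a random linear map into $O(\log n/\epsilon^2)$ dimensions is an $\epsilon$-isometry of $n$ given points with high probability. Since such a map does not look at the data, it also suits the \emph{matrix-vector query model}. Here a matrix $A\in\R^{n\times d}$ is accessible only through products $Av$ and $A^\top v$, each of which counts as one query. Our task is to estimate the squared lengths $x_i=\|a_i\|^2$ of its rows $a_i^\top$. Effective resistances and leverage scores are quantities of this form.

Sobczyk and Luisier \cite{SL} showed how to exploit low-rank structure in this task. They compute an orthonormal basis $Q$ of $\range(A^\top AS)$ for a Gaussian matrix $S$, evaluate the component of each row in $\range(Q)$ exactly, and apply JL to the remainder. Let $\bar a_i^\top$ be the $i$-th row of $A-A_k$, where $A_k$ is the rank-$k$ truncated SVD. Their main theorem states that, for $l=\Omega(\log(n/\delta))$ and with $O(k+l)$ queries,
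\begin{align}\label{eq:SL}
|\tilde x_i-x_i|\le C\sqrt{\tfrac{\log(n/\delta)}{l}}\,\|a_i\|\|\bar a_i\|
\le C\sqrt{\tfrac{\log(n/\delta)}{lk}}\,\|a_i\|\|A_k\|_F\qquad\text{for all }i\in[n],
\end{align}
with probability at least $1-3\delta$.\footnote{We quote the arXiv text. The proceedings also carry a version with errata; our remarks concern the statement \eqref{eq:SL}.}

The dominant singular subspace minimizes the \emph{sum} of the squared residuals. It can be a poor choice when every row has to be accurate. We therefore compare with the subspace that is best for the error measure at hand.

\begin{definition}[Width]\label{def:width}
A norm $\|\cdot\|_X$ on $\R^n$ is monotone if $\|u\|_X\le\|v\|_X$ whenever $|u_i|\le|v_i|$ for all $i$. For such a norm, the width and the relative width of $A$ are
\begin{align*}
w_k(A)=\min_{\dim W\le k}\big\|\big(\dist(a_i,W)^2\big)_{i\in[n]}\big\|_X,
\qquad
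\rho_k(A)=\min_{\dim W\le k}\ \max_{i:\,a_i\ne0}\frac{\dist(a_i,W)^2}{\|a_i\|^2},
\end{align*}
where $W$ ranges over linear subspaces of $\R^d$. For the maximum norm we write $w_k^\infty(A)$; this is the squared Kolmogorov $k$-width of the set of rows.
\end{definition}
Weighted $\ell_p$ norms, the sum of the $j$ largest magnitudes, and maxima of group-wise norms are all monotone.

\paragraph{Notation.}
A norm without subscript is the Euclidean or spectral norm, and logarithms are natural. A Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries. The $e_i$ are the standard basis vectors, and $D_p=\diag(p)$. For a nonnegative vector $\lambda$, we let $\tau_k(\lambda)$ be the sum of all its entries except the $k$ largest. We let $E_s(\lambda)=\sum_{|I|=s}\prod_{i\in I}\lambda_i$ be the elementary symmetric polynomial, with $E_0=1$. For $M\succeq0$ both are applied to the eigenvalues, so $E_s(M)$ is also the sum of the principal $s\times s$ minors. Throughout, $\delta\in(0,1/2)$ and
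\begin{align*}
L=\log(6n^2/\delta),\qquad \epsilon_l=\sqrt{8L/l}.
\end{align*}

\paragraph{Why weights?}
A good subspace can be read off a row-weighted matrix $D_p^{1/2}A$, where $p$ maximizes a weighted sum of squared volumes spanned by $O(k)$ rows. The difficulty is to find $p$ with few queries. The known way to preserve all these volumes up to a constant factor takes a sketch with $O(k^2\log n)$ columns \cite{MZ,DR}. We use a much smaller sketch and accept weights that miss the optimum by an exponentially large factor. Our main observation is that a loss of $e^{\Delta}$ leaves only about $\Delta$ directions to be found. The remaining problem is of the same kind, with a smaller $k$, and the costs of the successive rounds can be summed.

\paragraph{Contributions.}
Our estimator is Algorithm \ref{alg:main}, and Table \ref{tab:summary} compares its guarantees with the earlier ones.
\begin{enumerate}
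\item For every prescribed monotone norm and every fixed $\eta>0$, it achieves
\begin{align*}\|\tilde x-x\|_X\le(1+\eta)\,\epsilon_l\,w_k(A)\end{align*}
with $O(k+l+L\log^7L)$ queries (Theorem \ref{thm:main}). Up to the factor $1+\eta$, this is the bound one would get if the best subspace were given for free. Compared with \eqref{eq:SL}, the residual enters quadratically and the subspace is optimized.
\item For the largest absolute and the largest relative error, the bounds are optimal among all adaptive algorithms, for every decay profile of the widths (Corollary \ref{cor:minimax}). Lower bounds for this problem were asked for in \cite{SL}.
\item The first inequality in \eqref{eq:SL} is false as a statement about every row (Section \ref{sec:limits}). We prove the stronger bound $4\epsilon_l\|\bar a_i\|^2$ for all rows outside a fraction $O((k+\log(1/\delta))/l)$ (Theorem \ref{thm:rows}).
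\item The results yield linear $\epsilon$-isometries whose dimension and cost adapt to the best orthogonal projection of the data (Theorem \ref{thm:dist}).
\end{enumerate}
The number of queries is $O(k+l)$, as in \cite{SL}, whenever $k+l\ge L\log^7L$. Below this threshold it is larger by a factor of at most $O(\log^7L)$. The hidden constants are large, and we make no claim about practical performance.

\begin{algorithm}[htb]
\caption{Reweighted Euclidean Norm Estimation}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$, a monotone norm with weight set $\cP$ (see \eqref{eq:P}), integers $k\in[n]$ and $l\ge32L$, and a schedule of integers $b\ge2$ and $h_1,h_2,\ldots\ge3$.
\Ensure $\tilde x_i\approx\|a_i\|^2$ for all $i\in[n]$.
\Statex \# Step 1: Reweighted low-rank approximation
\State Let $Q$ be an empty orthonormal basis and $k_0=k$.
\For{$t=1,2,\ldots$ as long as $k_{t-1}\ge1$}
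\State Set $h=h_t$, $s=4hk_{t-1}$, $r=\lceil340hs+10^4b^2h^6L\rceil$, and (implicitly) $B=A(I-QQ^\top)$.
\State Compute $Y=BH$ for a fresh Gaussian $H\in\R^{d\times r}$. \Comment{$r$ queries}
\State Find $p\in\cP$ with all $p_i>0$ and $E_s(Y^\top D_pY)\ge e^{-1/(2h^2)}\max_{q\in\cP}E_s(Y^\top D_qY)$.\label{line:design}
\State Extend $Q$ to span the columns of $B^\top D_p^{1/2}S$, for a fresh Gaussian $S\in\R^{n\times r}$. \Comment{$r$ queries}
\State Set $k_t=\lfloor k_{t-1}/b\rfloor$.
\EndFor
\Statex \# Step 2: Uniform sampling (needed only for Theorem \ref{thm:rows})
\State Extend $Q$ to span $2l$ rows $A^\top e_i$, drawn uniformly and independently. \Comment{$2l$ queries}
\Statex \# Step 3: Exact part plus sketched remainder
\State Compute $AQ$ and $A(I-QQ^\top)G$ for a fresh Gaussian $G\in\R^{d\times l}$. \Comment{$\rank(Q)+l$ queries}
\State \Return $\tilde x_i=\|Q^\top a_i\|^2+\frac1l\|G^\top(I-QQ^\top)a_i\|^2$.
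\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering\small
\caption{Error bounds divided by $\epsilon_l$, with constants omitted. Minima are over subspaces of dimension $k$.}\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{rcccc}
\toprule
Error & JL & As stated in \cite{SL} & This work & Ref.\\\midrule
Monotone norm & $\|(\|a_i\|^2)_i\|_X$ & $\|(\|a_i\|\|\bar a_i\|)_i\|_X$ & $\min_W\|(\dist(a_i,W)^2)_i\|_X$ & Thm.~\ref{thm:main}\\
Largest relative & $1$ & $\max_i\frac{\|\bar a_i\|}{\|a_i\|}$ & $\min_W\max_i\frac{\dist(a_i,W)^2}{\|a_i\|^2}$ & Cor.~\ref{cor:relative}\\
Row $i$ & $\|a_i\|^2$ & $\|a_i\|\|\bar a_i\|$ & $\|\bar a_i\|^2$ for most $i$ & Thm.~\ref{thm:rows}\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Step 3 is the estimator of \cite{SL}, which adapts the Hutch++ trace estimator \cite{Hutch}. The same principle underlies Diag++ \cite{BN}, the leave-one-out estimators XDiag \cite{XTrace} and XRowNorm \cite{Epperly}, and an estimator of the largest row norm \cite{Twin}; see \cite{EKN} for a survey. All of them remove an approximation of the dominant singular subspace. The sum $\sum_ix_i$ can be estimated to relative error $\epsilon$ with an optimal $O(1/\epsilon)$ queries, even non-adaptively \cite{HutchSharp}, and we do not revisit it.

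For explicit matrices, widths are studied as outer radii \cite{VVYZ} and in fair PCA \cite{Fair}, through semidefinite relaxations like the one in Section \ref{sec:widths}. Random projection to $\tilde O(zk^2)$ dimensions preserves the optimal $\ell_z$ cost up to a constant factor \cite{CW}. Greedy selection is compared with Kolmogorov widths through determinants in \cite{DPW}. We know of no earlier method that competes with the $k$-width using $O(k)+\tilde O(\log n)$ queries.

Several of our tools are known. Lemma \ref{lem:range} is a form of the range finder bound of \cite{HMT}, and Lemma \ref{lem:volumes} is a form of the volume preservation theorem of Magen and Zouzias \cite{MZ}. Elementary symmetric polynomials appear in volume sampling \cite{DR,GS}, and line \ref{line:design} is a relative of the design problem of Nikolov \cite{Nikolov}. Theorem \ref{thm:rows} uses exchangeability as in \cite{Uniform} and backwards analysis \cite{Seidel}; that a uniform sample fits most points is also used in \cite{HarPeled}. The lower bound uses the standard conditioning of a Gaussian matrix on past queries \cite{SAR}. The closest result of that type we know is a bound for estimating all diagonal entries of a symmetric matrix \cite{Liaw}.

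\paragraph{Outline.}
Section \ref{sec:prelim} collects the tools and Section \ref{sec:analysis} analyzes the algorithm. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:dist} treats distances, and Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone norms and widths}\label{sec:widths}
The weight set of a monotone norm is the nonnegative part of its dual unit ball,
\begin{align}\label{eq:P}
\cP=\Big\{p\in\R^n_{\ge0}:\ \sum_ip_i|u_i|\le\|u\|_X\text{ for all }u\in\R^n\Big\}.
\end{align}
It is compact and convex, its entrywise positive points are dense in it, and $\|u\|_X=\max_{p\in\cP}\sum_ip_i|u_i|$. For the maximum norm, $\cP$ is a simplex. We measure progress by the relaxed width
\begin{align*}
\phi_k(B)=\max_{p\in\cP}\tau_k(B^\top D_pB).
\end{align*}
\begin{lemma}\label{lem:phi}
If $B$ has rows $b_i^\top$, then $\phi_k(B)\le w_k(B)$ and $\phi_0(B)=\|(\|b_i\|^2)_i\|_X$.
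\end{lemma}
\begin{proof}
By the Eckart-Young theorem, $\tau_k(B^\top D_pB)=\min_{\dim W\le k}\sum_ip_i\dist(b_i,W)^2$. A maximum of minima is at most the minimum of the maxima. For $k=0$ there is only one $W$, so equality holds.
\end{proof}

\subsection{Properties of Gaussian matrices}
We use three standard tail bounds \cite{Wainwright,DS,HMT}. For $\epsilon\in(0,1]$, $u\ge0$, a Gaussian $\Gamma\in\R^{r\times g}$ and a fixed $\Sigma\in\R^{g\times g}$,
\begin{gather}
\Pr\big[|\chi_l^2/l-1|>\epsilon\big]\le2e^{-l\epsilon^2/8},\label{eq:chi}\\
\Pr\big[\sigma_{\min}(\Gamma)<\sqrt r-\sqrt g-u\big]\le e^{-u^2/2},\qquad
\Pr\big[\|\Gamma\Sigma\|>\|\Sigma\|_F+(\sqrt r+u)\|\Sigma\|\big]\le e^{-u^2/2}.\label{eq:sv}
\end{gather}

\begin{lemma}[Range finder, cf.\ \cite{HMT}]\label{lem:range}
Let $F\in\R^{n\times d}$, $M=F^\top F$, $k\ge1$ and $r\ge8k$. Let $S\in\R^{n\times r}$ be Gaussian, and let $\Pi$ be the orthogonal projector onto $\range(F^\top S)^\perp$. With probability at least $1-2e^{-r/32}$,
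\begin{align*}\|\Pi M\Pi\|\le340\,\tau_k(M)/r.\end{align*}
\end{lemma}
\begin{proof}
Put $g=\lfloor r/4\rfloor$ and $\tau=\tau_k(M)$. If $\rank F\le g$, then $F\Pi=0$ almost surely. Otherwise split the SVD as $F=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$ after $g$ singular values. Then $\|\Sigma_2\|_F^2\le\tau$ and $\|\Sigma_2\|^2\le\tau/(g+1-k)\le8\tau/r$. By \eqref{eq:sv} with $u=\sqrt r/4$, with the stated probability,
\begin{align*}
\sigma_{\min}(S^\top U_1)\ge\sqrt r/4,\qquad\|S^\top U_2\Sigma_2\|\le\big(1+\tfrac54\sqrt8\big)\sqrt\tau.
\end{align*}
Let $v\in\range(\Pi)$ be a unit vector and $z=\Sigma_1V_1^\top v$. From $S^\top Fv=0$ we get $S^\top U_1z=-S^\top U_2\Sigma_2V_2^\top v$, so $\|z\|\le(4+5\sqrt8)\sqrt{\tau/r}$. Hence $\|Fv\|^2\le\|z\|^2+\|\Sigma_2\|^2\le340\tau/r$.
\end{proof}

The next lemma holds for all weights at once, so it applies to weights chosen after seeing the sketch.
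\begin{lemma}[Weighted volumes, cf.\ \cite{MZ}]\label{lem:volumes}
Let $B\in\R^{n\times d}$, $s\ge1$ and $r\ge\max\{2s,8L\}$. Let $Y=BH$ with $H\in\R^{d\times r}$ Gaussian, and put $\Delta=6s\sqrt{L/r}$. There is a number $\gamma=\gamma(r,s)>0$ such that, with probability at least $1-2ne^{-L}$,
\begin{align*}
e^{-\Delta}E_s(B^\top D_pB)\le\gamma^{-1}E_s(Y^\top D_pY)\le e^{\Delta}E_s(B^\top D_pB)\qquad\text{for all }p\in\R^n_{\ge0}.
\end{align*}
\end{lemma}
\begin{proof}
Let $B_I$ consist of the rows of $B$ indexed by $I$. The matrices $B^\top D_pB$ and $D_p^{1/2}BB^\top D_p^{1/2}$ have the same nonzero eigenvalues, so
\begin{align}\label{eq:CB}
E_s(B^\top D_pB)=\sum_{|I|=s}\det(B_IB_I^\top)\prod_{i\in I}p_i,
\end{align}
and likewise for $Y$. It suffices to compare the coefficients. If the rows of $B_I$ are dependent, both coefficients vanish. Otherwise $Z=\det(Y_IY_I^\top)/\det(B_IB_I^\top)$ is the Gram determinant of $s$ independent Gaussian vectors in $\R^r$. By Gram-Schmidt, $Z$ is a product of independent variables $\chi^2_\nu$ with $\nu=r,\ldots,r-s+1$. Define $\gamma=\exp(\mathbb E\log Z)$.

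Let $\psi$ be the digamma function. Its derivative is decreasing and satisfies $\psi'(y)\le2/y$ for $y\ge1$. For $\nu\ge r/2$ and $|\theta|\le r/8$, Taylor's theorem gives
\begin{align*}
\log\mathbb E\,e^{\theta(\log\chi_\nu^2-\mathbb E\log\chi_\nu^2)}
=\log\frac{\Gamma(\nu/2+\theta)}{\Gamma(\nu/2)}-\theta\psi(\nu/2)
\le\frac{\theta^2}2\psi'(r/8)\le\frac{8\theta^2}r.
\end{align*}
Take $|\theta|=\sqrt{rL/8}\le r/8$. Then $|\theta|\Delta\ge2sL$, and Markov's inequality yields $\Pr[|\log(Z/\gamma)|>\Delta]\le2e^{-sL}$. A union bound over at most $n^s$ sets $I$ costs $2(ne^{-L})^s\le2ne^{-L}$.
\end{proof}

\subsection{Basic inequalities}
Part (i) below is the bound on ratios of elementary symmetric polynomials used in \cite{GS}.
\begin{lemma}\label{lem:esp}
For a nonnegative vector $\lambda$ and integers $u>k\ge0$ and $j\ge1$,
\begin{align*}
\text{(i)}\quad(u-k)E_u(\lambda)\le\tau_k(\lambda)E_{u-1}(\lambda),\qquad\qquad
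\text{(ii)}\quad\sum_{i=0}^jE_i(\lambda)\ge\Big(1+\frac{\tau_{j-1}(\lambda)}j\Big)^j.
\end{align*}
\end{lemma}
\begin{proof}
(i) A set of $u$ indices has at least $u-k$ members outside the positions of the $k$ largest entries. Its monomial therefore occurs at least $u-k$ times in the expansion of the right-hand side.

(ii) Let $i\le j$. The quantity $i!E_i(\lambda)$ is a sum over ordered tuples of $i$ distinct indices. Summing over the last index, with the others fixed, omits at most $j-1$ entries and gives a factor of at least $\tau_{j-1}(\lambda)$. By induction, $i!E_i(\lambda)\ge\tau_{j-1}(\lambda)^i$. Now use $1/i!\ge\binom jij^{-i}$ and the binomial theorem.
\end{proof}

\section{Analysis of Algorithm \ref{alg:main}}\label{sec:analysis}
As in \cite{SL}, the error in each row is controlled by the residual of that row.
\begin{lemma}\label{lem:residual}
With probability at least $1-2ne^{-L}$, the output satisfies $|\tilde x_i-x_i|\le\epsilon_l\|(I-QQ^\top)a_i\|^2$ for all $i\in[n]$.
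\end{lemma}
\begin{proof}
Given $Q$, the difference $\tilde x_i-x_i$ is distributed as $\|(I-QQ^\top)a_i\|^2(\chi_l^2/l-1)$. Apply \eqref{eq:chi} with $\epsilon=\epsilon_l$ and take a union bound.
\end{proof}

\subsection{Projecting rows on reweighted random subspaces}
The first lemma says that if a matrix $N$ is large relative to $M$ in $j$ directions, then adding it to $M$ increases $E_s$ by a factor exponential in $j$.
\begin{lemma}[Growth of $E_s$]\label{lem:growth}
Let $M,N\succeq0$, $1\le j\le k$ and $s>2k$. Let $\mu>0$ satisfy $\mu\ge\tau_k(M)/(s-2k)$, and put $\tilde N=(M+\mu I)^{-1/2}N(M+\mu I)^{-1/2}$. Then
\begin{align*}
E_s(M+N)\ge E_s(M)\Big(1+\frac{\tau_{j-1}(\tilde N)}j\Big)^j.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that $M=\diag(\lambda)$. Write $\lambda_{-J}$ for $\lambda$ with the entries in $J$ deleted, and $N_{JJ}$ for a principal submatrix. Expanding each principal minor of $M+N$ in the diagonal entries of $M$ gives
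\begin{align}\label{eq:expand}
E_s(M+N)=\sum_{|I|=s}\sum_{J\subseteq I}\det(N_{JJ})\prod_{i\in I\setminus J}\lambda_i
=\sum_{|J|\le s}\det(N_{JJ})\,E_{s-|J|}(\lambda_{-J}).
\end{align}
All terms are nonnegative. Let $\lambda'$ be a subvector of $\lambda$ containing the index $i$, and let $u>s-k$. Deleting entries does not increase $\tau_k$, and $u-k>s-2k$. So Lemma \ref{lem:esp}(i) gives
\begin{align*}
E_u(\lambda')=E_u(\lambda'_{-i})+\lambda_iE_{u-1}(\lambda'_{-i})\le(\mu+\lambda_i)E_{u-1}(\lambda'_{-i}).
\end{align*}
For $|J|\le j$, delete the elements of $J$ one at a time, at degrees $u=s,\ldots,s-|J|+1$. This shows that $E_{s-|J|}(\lambda_{-J})\ge E_s(M)\prod_{i\in J}(\mu+\lambda_i)^{-1}$. Moreover, $\det(N_{JJ})\prod_{i\in J}(\mu+\lambda_i)^{-1}=\det(\tilde N_{JJ})$. Keeping the terms with $|J|\le j$ in \eqref{eq:expand}, we obtain $E_s(M+N)\ge E_s(M)\sum_{i=0}^jE_i(\tilde N)$. Lemma \ref{lem:esp}(ii) completes the proof.
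\end{proof}

We can now show that one round divides the index of the relaxed width by $b$ and barely changes its value.
\begin{lemma}[One round]\label{lem:round}
Consider a round of Step 1 with parameters $b,h$ and $\kappa=k_{t-1}\ge1$. Let $B$ and $B'$ be the residual matrix $A(I-QQ^\top)$ before and after the round. Conditionally on the earlier rounds, with probability at least $1-4ne^{-L}$,
\begin{align*}
\phi_{\lfloor\kappa/b\rfloor}(B')\le e^{5/h}\phi_\kappa(B).
\end{align*}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\range(B^\top D_p^{1/2}S)^\perp$. The new directions are orthogonal to the old basis, so $B'=B\Pi$. If $\rank B<s$, then $B'=0$ almost surely, because $p$ is positive and $r\ge s$. We may thus assume that $\rank B\ge s$. Put $M=B^\top D_pB$; then $E_s(M)>0$ and $\phi_\kappa(B)>0$. Put also
\begin{align*}
j=\lfloor\kappa/b\rfloor+1,\qquad\mu=\frac{\phi_\kappa(B)}{s-2\kappa},\qquad K=M+\mu I,
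\end{align*}
and note that $\kappa/b<j\le\kappa$. We work on the events of Lemma \ref{lem:volumes} for $H$ and of Lemma \ref{lem:range} for $S$, with $F=D_p^{1/2}B$ and $k=\kappa$. The latter lemma applies because $S$ is independent of $p$. The two events fail with total probability at most $2ne^{-L}+2e^{-r/32}\le4ne^{-L}$.

\emph{The weights are near-optimal for $B$.} We have $s<4hbj$ and $\sqrt{L/r}\le1/(100bh^3)$, so $2\Delta\le j/(2h^2)$. By Lemma \ref{lem:volumes} and line \ref{line:design},
\begin{align}\label{eq:nearopt}
E_s(B^\top D_qB)\le e^{2\Delta+1/(2h^2)}E_s(M)\le e^{j/h^2}E_s(M)\qquad\text{for all }q\in\cP.
\end{align}

\emph{Other weights are dominated by $K$ outside $j-1$ directions.} Fix $q\in\cP$, and put $N=B^\top D_qB$, $\tilde N=K^{-1/2}NK^{-1/2}$ and $\theta=j/(hs)$. The vector $(p+\theta q)/(1+\theta)$ lies in $\cP$, and $E_s$ is homogeneous of degree $s$. Lemma \ref{lem:growth}, applied to $M$ and $\theta N$, and \eqref{eq:nearopt} give
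\begin{align*}
\Big(1+\frac{\tau_{j-1}(\tilde N)}{hs}\Big)^j\le\frac{E_s(M+\theta N)}{E_s(M)}\le(1+\theta)^se^{j/h^2}\le e^{j/h+j/h^2}.
\end{align*}
Take $j$-th roots. For $h\ge3$ we have $e^{1/h+1/h^2}\le1+1/h+3/h^2$, and therefore
\begin{align}\label{eq:dominated}
\tau_{j-1}(\tilde N)\le(1+3/h)\,s.
\end{align}

\emph{The projection makes $K$ small.} By Lemma \ref{lem:range}, $\tau_\kappa(M)\le\phi_\kappa(B)$, $s=4h\kappa$ and $r\ge340hs$,
\begin{align}\label{eq:small}
s\|\Pi K\Pi\|\le\Big(\frac s{s-2\kappa}+\frac{340s}r\Big)\phi_\kappa(B)\le(1+2/h)\,\phi_\kappa(B).
\end{align}
Since $\Pi N\Pi=(\Pi K^{1/2})\tilde N(\Pi K^{1/2})^\top$, each eigenvalue of $\Pi N\Pi$ is at most $\|\Pi K\Pi\|$ times the corresponding eigenvalue of $\tilde N$. Combining \eqref{eq:dominated} and \eqref{eq:small},
\begin{align*}
\tau_{j-1}(B'^\top D_qB')=\tau_{j-1}(\Pi N\Pi)\le(1+2/h)(1+3/h)\phi_\kappa(B)\le e^{5/h}\phi_\kappa(B).
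\end{align*}
The two events do not depend on $q$, so we may maximize over $q\in\cP$.
\end{proof}

For $\eta\in(0,1]$ we consider two schedules, where $T$ denotes the number of rounds:
\begin{enumerate}[(a)]
\item $b=2$ and $h_t=\lceil30\min\{t^2,T\}/\eta\rceil$, with $T=\lfloor\log_2k\rfloor+1$;
\item $b=\lceil(k+1)^{1/4}\rceil$ and $h_t=\lceil40/\eta\rceil$, with $T\le4$.
\end{enumerate}

\begin{corollary}[Competing with the best subspace]\label{cor:subspace}
With either schedule and with probability at least $1-4n^2e^{-L}$, the basis computed in Step 1 satisfies
\begin{align*}
\big\|\big(\|(I-QQ^\top)a_i\|^2\big)_i\big\|_X\le(1+\eta)\,w_k(A).
\end{align*}
The number of queries in Step 1 and the rank of $Q$ are $O(k/\eta^2+L\log^7(2k)/\eta^6)$ for schedule (a), and $O(k/\eta^2+\sqrt kL/\eta^6)$ for schedule (b).
\end{corollary}
\begin{proof}
There are $T\le k\le n$ rounds, and $k_T=0$. By Lemma \ref{lem:round} and a union bound,
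\begin{align*}
\phi_0\big(A(I-QQ^\top)\big)\le\exp\Big(\sum_{t\le T}\frac5{h_t}\Big)\phi_k(A).
\end{align*}
Both schedules have $\sum_t5/h_t\le\eta/2$; for (a) this follows from $\sum_{t\le T}1/\min\{t^2,T\}\le\pi^2/6+1<3$. As $e^{\eta/2}\le1+\eta$, Lemma \ref{lem:phi} gives the first claim.

Round $t$ has $r=O(h_t^2k_{t-1}+b^2h_t^6L)$. For (a), the first terms sum to $O(\eta^{-2}k\sum_tt^42^{-t})=O(k/\eta^2)$ and the second terms to $O(T^7L/\eta^6)$. For (b), use $T\le4$ and $b^2=O(\sqrt k)$.
\end{proof}

The main theorem follows. A \emph{pass} is one product of $A$ or $A^\top$ with a block of vectors.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times d}$, $k\in[n]$, $l\ge32L$ and $\eta\in(0,1]$, and let $\|\cdot\|_X$ be a monotone norm. With either schedule and with probability at least $1-\delta$, the output of Algorithm \ref{alg:main} satisfies
\begin{align*}
\|\tilde x-x\|_X\le(1+\eta)\sqrt{\frac{8L}l}\ \min_{\dim W\le k}\big\|\big(\dist(a_i,W)^2\big)_i\big\|_X,
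\end{align*}
as well as $|\tilde x_i-x_i|\le\epsilon_lx_i$ for all $i\in[n]$. Moreover,
\begin{enumerate}[(i)]
\item schedule (a) makes $O(l+k/\eta^2+L\log^7(2k)/\eta^6)$ queries, which is $O(k+l+L\log^7L)$ for fixed $\eta$;
\item schedule (b) makes $O(l+k/\eta^2+\sqrt kL/\eta^6)$ queries in at most nine passes.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 2 can only shorten the residuals. The error bounds therefore follow from Lemma \ref{lem:residual}, Corollary \ref{cor:subspace} and the monotonicity of the norm. The failure probability is at most $6n^2e^{-L}=\delta$.

Steps 2 and 3 make $O(l+\rank Q)$ queries. If $k\le L^2$ then $\log(2k)=O(\log L)$, and otherwise $L\log^7(2k)\le\sqrt k\log^7(2k)=O(k)$. This proves (i). For (ii), each round takes two passes and Step 3 takes one. The rows in Step 2 can be read during any earlier product with $A^\top$.
\end{proof}

Relative errors are measured in a norm that depends on the unknown $x$. A rough estimate of $x$ is enough to set it up.
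\begin{corollary}[Relative errors]\label{cor:relative}
For $k\in[n]$ and $l\ge32L$, using $O(k+l+L\log^7(2k))$ queries, we obtain with probability at least $1-2\delta$ estimates such that
\begin{align*}|\tilde x_i-x_i|\le\epsilon_l\min\{1,6\rho_k(A)\}\,x_i\qquad\text{for all }i\in[n].\end{align*}
\end{corollary}
\begin{proof}
By \eqref{eq:chi}, a JL sketch with $\lceil32L\rceil$ columns gives $\hat x_i\in[x_i/2,3x_i/2]$ for all $i$, with probability at least $1-\delta$. Replace the values $\hat x_i=0$, which belong to zero rows, by $1$. Apply Theorem \ref{thm:main} with $\eta=1$ and $\|u\|_X=\max_i|u_i|/\hat x_i$. In this norm $w_k(A)\le2\rho_k(A)$, so $|\tilde x_i-x_i|\le4\epsilon_l\rho_k(A)\hat x_i\le6\epsilon_l\rho_k(A)x_i$ for nonzero rows. Zero rows are estimated exactly.
\end{proof}

\paragraph{Discussion.}
Taking for $W$ the row space of $A_k$ shows that
\begin{align*}
w_k(A)\le\big\|(\|\bar a_i\|^2)_i\big\|_X\le\big\|(\|a_i\|\|\bar a_i\|)_i\big\|_X.
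\end{align*}
In particular, suppose that a positive tolerance is prescribed for each row and that \eqref{eq:SL} would certify all of them. Then Theorem \ref{thm:main}, in the corresponding weighted maximum norm, meets all of them up to a constant factor. In the plain maximum norm with $\eta=1$, the theorem gives for every row
\begin{align*}
|\tilde x_i-x_i|\le\epsilon_l\min\{x_i,2w_k^\infty(A)\}\le\epsilon_l\|a_i\|\sqrt{2w_k^\infty(A)}.
\end{align*}
Since $w_k^\infty(A)\le\sigma_{k+1}^2(A)\le\|A_k\|_F^2/k$, this strengthens the last bound in \eqref{eq:SL} row by row.

\subsection{Row-by-row bounds}
Theorem \ref{thm:main} needs the norm in advance. Step 2 allows a comparison with any subspace in each row separately, at the price of a few exceptional rows. Fix a subspace $W$. We call a vector $v$ \emph{far} from a subspace $V$ if $\dist(v,V)>2\dist(v,W)$.

\begin{lemma}\label{lem:loo}
In any finite list of vectors, at most $2\dim W$ members are far from the span of the other members.
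\end{lemma}
\begin{proof}
Let $v_i$, $i\in J$, be these members. They are linearly independent. Let $V$ be their span and $u_i\in V$ the dual basis. The orthogonal projector onto $V$ is $P_V=\sum_{i\in J}v_iu_i^\top$. The distance from $v_i$ to the span of the other $v_j$, $j\in J$, equals $1/\|u_i\|$, and it exceeds $2\dist(v_i,W)$. With $P_W$ the orthogonal projector onto $W$,
\begin{align*}
|J|-\dim W\le\tr\big((I-P_W)P_V\big)=\sum_{i\in J}u_i^\top(I-P_W)v_i\le\sum_{i\in J}\|u_i\|\dist(v_i,W)\le\frac{|J|}2.
\end{align*}
Hence $|J|\le2\dim W$.
\end{proof}

\begin{theorem}\label{thm:rows}
Let $W$ be any subspace, possibly depending on $A$ and unknown to the algorithm. With probability at least $1-2\delta$, the output of Algorithm \ref{alg:main} satisfies
\begin{align*}|\tilde x_i-x_i|\le4\epsilon_l\dist(a_i,W)^2\end{align*}
for all rows outside a fraction of at most $4(\dim W+\log(1/\delta))/l$.
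\end{theorem}
\begin{proof}
Let $i_1,\ldots,i_{2l}$ be the indices drawn in Step 2, and let $V_t$ be the span of the first $t$ sampled rows. Let $\beta_t$ be the fraction of rows of $A$ that are far from $V_t$; it is nonincreasing in $t$. Let $\xi_t\in\{0,1\}$ indicate that $a_{i_t}$ is far from $V_{t-1}$, and put $Z=\sum_{t=l+1}^{2l}\xi_t$.

Given $i_1,\ldots,i_{t-1}$, the mean of $2^{-\xi_t}$ is $1-\beta_{t-1}/2\le e^{-\beta_{t-1}/2}$. Thus $\mathbb E\prod_{t>l}2^{-\xi_t}e^{\beta_{t-1}/2}\le1$, which implies $\mathbb E[2^{-Z}e^{l\beta_{2l}/2}]\le1$.

Now condition on the multiset $\{i_1,\ldots,i_t\}$ and on $i_{t+1},\ldots,i_{2l}$. This determines $\xi_{t+1},\ldots,\xi_{2l}$, while $i_t$ is a uniform member of the multiset. By Lemma \ref{lem:loo}, the conditional mean of $2^{\xi_t}$ is at most $1+2\dim W/t$. Using this for $t=l+1,\ldots,2l$ in turn gives $\mathbb E\,2^Z\le e^{2\dim W}$.

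By Cauchy-Schwarz, $\mathbb E\,e^{l\beta_{2l}/4}\le e^{\dim W}$. Markov's inequality then gives $\beta_{2l}\le4(\dim W+\log(1/\delta))/l$ with probability at least $1-\delta$. Since $V_{2l}\subseteq\range(Q)$, every row that is not far from $V_{2l}$ has a residual of length at most $2\dist(a_i,W)$. Lemma \ref{lem:residual} completes the proof.
\end{proof}

\subsection{Complexity}
Let $m$ be the total number of queries. Apart from the queries and line \ref{line:design}, the algorithm takes $O((n+d)m^2)$ arithmetic operations. Line \ref{line:design} makes no queries. It is a convex program, because $\log E_s$ is concave on positive semidefinite matrices \cite{Garding}.

This program can be solved in polynomial time regardless of the conditioning of $A$. The point $p_0=\frac1n(\|e_i\|_X)_i$ lies in $\cP$, and $p\le np_0$ entrywise for all $p\in\cP$. Restrict the search to $(1-\zeta)\cP+\zeta p_0$ with $\zeta=1/(8sh^2)$. By \eqref{eq:CB}, unless $E_s$ vanishes identically, this lowers the maximum of $\log E_s$ by at most $1/(4h^2)$. On the restricted set, $\log E_s$ varies by at most $s\log(n/\zeta)$. Given a separation oracle for $\cP$, the ellipsoid method therefore reaches the required accuracy in a number of steps polynomial in $n$ and $m$.

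\subsection{Limitations of spectral projections}\label{sec:limits}
We first show that \eqref{eq:SL} cannot hold for all rows. Let $A=\diag(2,1,\ldots,1)\in\R^{d\times d}$ and $k=1$. Then $\bar a_1=0$, so \eqref{eq:SL} asserts that $\tilde x_1=x_1$. If $S$ has fewer than $d$ columns, then almost surely $e_1\notin\range(S)$, and hence $e_1\notin\range(A^\top AS)$. The first row has a nonzero residual, and $\tilde x_1\ne x_1$ almost surely. The gap in the proof is the use of $\|v^\top(I-\Pi)\|^2=v^\top(I-\Pi)v$ for an oblique projector $\Pi$. None of our results relies on \eqref{eq:SL}.

Next we show that optimizing the subspace can save an exponential factor. Let $\epsilon\in(0,1/2)$ and $d=\lceil\epsilon^{-2}\rceil+1$. Let the rows of $A$ be the unit vectors
\begin{align*}
\sqrt{1-\epsilon}\,e_1\pm\sqrt\epsilon\,e_j,\qquad 2\le j\le d-1,
\end{align*}
each repeated $\lceil1/\epsilon\rceil$ times, together with one copy of $e_d$. Then $n=O(\epsilon^{-3})$, and $W=\spn(e_1,e_d)$ shows that $\rho_2(A)\le\epsilon$. For constant $\delta$, Corollary \ref{cor:relative} with $k=2$ and $l=\lceil288L\rceil$ gives relative error $\epsilon$ in every row using $O(\log(1/\epsilon))$ queries.

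On the other hand, $A^\top A$ is diagonal, its last entry is $1$, and its other entries are at least $2$. If $Q$ consists of $m<d$ exact dominant singular vectors, then $Q^\top e_d=0$. If $Q$ spans $\range(A^\top AS)$ for a Gaussian $S$ with $m$ columns, then $\mathbb E\|Q^\top e_d\|^2\le m/(d-1)$. Indeed, raising the last diagonal entry to the common value of entries $2,\ldots,d-1$ can only increase $\|Q^\top e_d\|$, and it makes $d-1$ coordinates exchangeable. In both cases, $o(\epsilon^{-2})$ queries leave almost all of the row $e_d$ to the JL step, whose error then exceeds $\epsilon$ with probability $1-o(1)$.

\section{Lower bounds}\label{sec:lower}
We now allow arbitrary randomized algorithms that query both $A$ and $A^\top$ adaptively, with unlimited computation.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/32$ and $36\log(n/\delta)\le m\le n/8$. For every algorithm making at most $m$ queries there is a matrix in $\R^{n\times2m}$, with rows of length at most $1$, on which
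\begin{align*}
\max_i|\tilde x_i-x_i|>\frac1{16}\sqrt{\frac{\log(n/\delta)}m}
\end{align*}
with probability at least $2\delta$.
\end{theorem}
\begin{proof}
Write $\Lambda=\log(n/\delta)$. The assumptions give $n/\delta\ge9216\Lambda$, hence $n/\delta\ge256^2$. They also give $2ne^{-m/18}\le\delta$. Fix the random choices of the algorithm and run it on a Gaussian $Z\in\R^{n\times2m}$; we rescale at the end.

\emph{The conditional law.} Given the queries and answers, $Z$ is distributed as $Z_0+PZ'R$. Here $Z'$ is Gaussian, $Z_0$ is known, and $P,R$ are known orthogonal projectors with $\tr(I-P)+\tr(I-R)\le m$. This follows by induction. A query $Zv$ with $Rv=0$ reveals nothing new. Otherwise it reveals $PZ'w$ for $w=Rv/\|Rv\|$, which is independent of $PZ'(R-ww^\top)$. Queries to $Z^\top$ are symmetric.

Thus $\rank R\ge m$, and the set $J=\{i:P_{ii}\ge3/4\}$ has at least $n-4m\ge n/2$ elements. For distinct $i,j\in J$, the relation $I-P\succeq0$ gives $|P_{ij}|\le\sqrt{(1-P_{ii})(1-P_{jj})}\le1/4$.

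\emph{Two candidates.} For independent Gaussian matrices $U$ and $V$, put
\begin{align*}
C=Z_0+PUR/\sqrt2,\qquad Z^\pm=C\pm PVR/\sqrt2.
\end{align*}
Both $Z^+$ and $Z^-$ have the conditional law of $Z$. If $c_i^\top$ is the $i$-th row of $C$, their squared row lengths differ by $g_i=\sqrt8\,e_i^\top PVRc_i$. Given $U$, the $g_i$ are centered and jointly Gaussian, with covariances $8P_{ij}\langle Rc_i,Rc_j\rangle$. For $i\in J$, the vector $Rc_i$ is Gaussian with covariance $P_{ii}R/2$, so $\|Rc_i\|^2$ stochastically dominates $\frac38\chi^2_m$. By \eqref{eq:chi}, with probability at least $1-2ne^{-m/18}\ge3/4$, we have $\|Rc_i\|^2\ge m/8$ for all $i\in J$. In that case the $g_i$, $i\in J$, have variances at least $3m/4$ and pairwise correlations at most $1/3$.

\emph{The candidates are far apart.} Slepian's inequality \cite{Slepian} states that the maximum of standard jointly Gaussian variables decreases stochastically when their correlations increase. So the maximum of the standardized $g_i$ dominates $\sqrt{1/3}\,\zeta_0+\sqrt{2/3}\max_{i\in J}\zeta_i$, where the $\zeta_i$ are independent standard normals. Put $u=\sqrt{\Lambda/2}$. The standard bound $\Pr[\zeta_i>u]\ge\frac14e^{-u^2}$ gives
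\begin{align*}
|J|\Pr[\zeta_i>u]\ge\frac\delta8\sqrt{n/\delta}\ge32\delta.
\end{align*}
Hence $\zeta_0\ge0$ and $\max_{i\in J}\zeta_i>u$ hold together with probability at least $\frac12(1-e^{-32\delta})\ge8\delta$. Altogether, with probability at least $6\delta$,
\begin{align*}
\max_ig_i>\sqrt{3m/4}\,\sqrt{2/3}\,u=\tfrac12\sqrt{m\Lambda}.
\end{align*}
The output is fixed by the conditioning, so on this event its error exceeds $\frac14\sqrt{m\Lambda}$ for $Z^+$ or for $Z^-$. It follows that the error on $Z$ exceeds $\frac14\sqrt{m\Lambda}$ with probability at least $3\delta$.

Finally, by \eqref{eq:chi}, some row of $Z$ is longer than $2\sqrt m$ with probability at most $2ne^{-m/4}\le\delta$. Replacing the input by $Z/(2\sqrt m)$ divides all squared lengths and errors by $4m$. Averaging over $Z$ and the random choices of the algorithm gives a fixed matrix with the stated properties.
\end{proof}

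Together with the upper bounds, this determines the attainable error in terms of the widths.
\begin{corollary}[Optimality for every width profile]\label{cor:minimax}
There are absolute constants $c,C>0$ with the following property. Let $\delta\le1/32$, $CL\log^7L\le m\le\min\{n/8,(d-1)/2\}$ and $1\ge u_1\ge u_2\ge\cdots\ge0$. Let $\mathcal E$ be the infimum of the errors $\max_i|\tilde x_i-x_i|$ that $m$ queries can guarantee, with probability $1-\delta$, on all $A\in\R^{n\times d}$ with $w_k^\infty(A)\le u_k$ for all $k\ge1$. Then
\begin{align*}
\frac1{32}\sqrt{\frac{\log(n/\delta)}m}\;u_{2m}\ \le\ \mathcal E\ \le\ C\sqrt{\frac{\log(n/\delta)}m}\;u_{\lfloor cm\rfloor}.
\end{align*}
The same bounds hold for the largest relative error on the matrices with $\rho_k(A)\le u_k$ for all $k\ge1$.
\end{corollary}
\begin{proof}
For the upper bounds, use Theorem \ref{thm:main}(i) with $\eta=1$ and Corollary \ref{cor:relative}, with $k=l=\lfloor cm\rfloor$ and $\delta/2$ in place of $\delta$. For the lower bounds we may assume $u_{2m}>0$. Given $Z\in\R^{n\times2m}$ with rows of length at most $1$, let $A=[\mathbf 1,\ \sqrt{u_{2m}}\,Z,\ 0]$, where $\mathbf 1$ is a column of ones. Then $x_i\in[1,2]$. Both $w_k^\infty(A)$ and $\rho_k(A)$ are at most $u_{2m}\le u_k$ for $1\le k\le2m$, and they vanish for $k>2m$. A query to $A$ can be answered with one query to $Z$, so Theorem \ref{thm:lower} applies.
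\end{proof}
For example, if $u_k=k^{-\alpha}$ with fixed $\alpha\ge0$, the optimal error in this range is $\Theta(\sqrt{\log(n/\delta)}\,m^{-1/2-\alpha})$.

\section{Euclidean distances}\label{sec:dist}
Let the rows of $A\in\R^{N\times d}$ be data points. Put $n=\binom N2$, and let $B\in\R^{n\times N}$ have the rows $(e_i-e_j)^\top$ for $i<j$. As in \cite{SL}, the pairwise distances are the row lengths of $BA$, and a query to $BA$ costs one query to $A$.

\paragraph{Bounds.}
If the data admit a moderately accurate orthogonal projection, then we can find a much more accurate linear embedding without knowing that projection. An earlier proposal to combine principal components with a random projection for this purpose is \cite{Adagio}.
\begin{theorem}\label{thm:dist}
Let $k\in[n]$, and suppose that some orthogonal projector of rank $k$ is a $\rho$-isometry of the rows of $A$. For $\epsilon\in(0,1)$, using
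\begin{align*}m=O\big(k+L\log^7(2k)+L\rho^2/\epsilon^2\big)\end{align*}
queries, we can compute a linear map $f:\R^d\to\R^m$ and the images of all rows, such that $f$ is an $\epsilon$-isometry of the rows with probability at least $1-2\delta$.
\end{theorem}
\begin{proof}
By the Pythagorean theorem, the assumption gives $\rho_k(BA)\le\rho$. Apply Corollary \ref{cor:relative} to $BA$ with $l=\lceil32L+288L\rho^2/\epsilon^2\rceil$, so that $6\epsilon_l\rho\le\epsilon$. Define $f(v)=\big(Q^\top v,\ l^{-1/2}G^\top(I-QQ^\top)v\big)$. The estimate returned for the row $a_i-a_j$ is exactly $\|f(a_i)-f(a_j)\|^2$, and the products with $A$ in Step 3 contain the images of the rows.
\end{proof}

\paragraph{Complexity.}
Each product with $B$ or $B^\top$ adds $O(N^2)$ operations. The weight set is a scaled simplex, so the whole computation takes polynomial time.

\section{Conclusion}\label{sec:conclusion}
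The accuracy with which row lengths can be guaranteed from matrix-vector queries is described by the Kolmogorov widths of the rows. Our algorithm (i) competes with the best $k$-dimensional subspace in any prescribed monotone norm, (ii) competes with any fixed subspace on most individual rows, and (iii) is optimal for the largest absolute and relative errors once it is allowed slightly more than $\log(n/\delta)$ queries.

Three questions remain open. We do not know whether the term $L\log^7L$ can be reduced to $L$, or how few of the nine passes are really needed. Our lower bound also covers only maximum norms. For norms such as $\ell_1$, the factor $\sqrt{\log n}$ in Theorem \ref{thm:main} should not be necessary, and it would be interesting to find the right factor for every monotone norm.

\end{document}
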